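\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\B}{\mathbf}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{How Many Moduli Are Indispensable in the Robust Multidimensional Chinese Remainder Theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust multidimensional (MD) Chinese remainder theorem (CRT) of Xiao, Huo, and Xia recovers a vector from erroneous remainders modulo arbitrary nonsingular $D\times D$ integer matrices. It comes with a rule for deleting redundant moduli, and we study how far any such rule can go. Let $K$ be the dynamic range divided by the absolute determinant of the reference modulus. Their sufficient error bound can always be retained with $1+\log_2K$ moduli. We consider instead the tolerance, which is the exact error threshold for unwrapping the remainders. Let $Q$ be the least minimum distance of the modulus lattices divided by four times the tolerance. For every norm and every positive integer $s$ with $s2^{s+2}\le Q$, at most $(D+s+1)K^{1/s}$ moduli are needed to retain both range and tolerance. When $Q\to\infty$ and $\log Q=o(\log K/\log\log K)$, the resulting count $K^{(1+o(1))/\log_2Q}$ is attained for the $\ell_\infty$ norm in dimension $\lceil\log_2K\rceil$. It is attained in dimension two if $Q$ also exceeds every power of $\log K$. With a budget of $\lceil4\log_2K\rceil$ moduli, the worst-case loss of tolerance over all dimensions is a factor $\Theta((\log K)^{1/p})$ for the $\ell_p$ norm, $1\le p\le2$.
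\end{abstract}

\section{Introduction}\label{s1}
The Chinese remainder theorem (CRT) recovers a large integer from its remainders modulo several small ones. In frequency estimation and phase unwrapping the remainders are measured with errors, and robust versions of the CRT keep the reconstruction error within the remainder error bound \cite{wx,multi}. For scalar moduli, the exact admissible error bounds are known \cite{hxiao,gxexact}, and the design of good moduli has been studied in \cite{yan}.

A multidimensional (MD) CRT with integer matrix moduli was given in \cite{md}, together with a robust version for a special class of moduli. Xiao, Huo, and Xia \cite{src} extended the robust version to arbitrary moduli. Their sufficient error bound depends on the greatest common left divisors (gcld's) of pairs of moduli, and Guo and Xia \cite{gxmulti} improved it by decoding in several stages. Since the moduli are arbitrary, some may be useless, and each one costs a sampler in the application to sub-Nyquist sampling. Corollary~1 of \cite{src}, like its scalar counterpart in \cite{multi}, deletes a modulus that divides another one. To our knowledge, it has not been determined how many moduli may have to remain when robustness is measured exactly.

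In this paper, we answer this question in terms of two parameters. The index $K$ is the factor by which the reference sampler undersamples. The ratio $Q$ compares the size of the moduli with the tolerance $\tau^*$, the exact error threshold for unwrapping the remainders. For $L$ scalar moduli $M\Gamma_i$ with pairwise coprime $\Gamma_i\approx\Gamma$, we have $Q\approx\Gamma$ and $K\approx\Gamma^{L-1}$. This standard design thus uses about $\log K/\log Q$ moduli.

We show that general moduli can require \emph{exponentially} more, and we find the base of the exponential. The number of moduli needed to retain range and tolerance is
\[
2^{(1+o(1))\log K/\log Q}
\]
in the worst case, when $Q\to\infty$ and $\log Q=o(\log K/\log\log K)$. The upper bound holds for every norm if $D=O(\log K)$. The lower bound holds for the $\ell_\infty$ norm with $D=\lceil\log_2K\rceil$. It also holds for every $\ell_p$ norm with $D=2$, provided that $\log Q/\log\log K\to\infty$.

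We then allow some tolerance to be lost. For the Euclidean norm, $\lceil2\log_2K\rceil$ moduli always retain the range and a fraction $\Omega(1/\sqrt{\log K})$ of the tolerance. This order is optimal if $D$ may grow, and optimal up to a factor $\log\log K$ for $D=2$. For arbitrary norms and unrestricted $D$, we find the order of the loss for every budget between $4\log_2K$ and $K^{1/8}$. In each of our lower-bound constructions, all moduli have the same determinant.

Several ideas come from other areas. The parity step in Theorem~\ref{t1} is the argument of Doignon, Bell, and Scarf \cite{doi,bell,scarf}, combined with Helly's theorem as in \cite{aw}. Those results count constraints in terms of a lattice rank, which here is $D(L-1)$ and gives no information. Our contribution is to replace the rank by $\log K/\log Q$, although the constraints are periodic rather than convex. Our planar examples use polytopes whose vertices are needed for their lattice width, as studied in \cite{cf}, and a digit embedding of the kind used for rectification \cite{blr}. The square-root loss parallels the approximation of convex bodies by polytopes \cite{barv}. Chains of witnesses also govern the sparsification of codes and constraint systems \cite{bg}.

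Section~\ref{s2} fixes the definitions, and Section~\ref{s3} relates them to earlier results. Sections~\ref{s4} and~\ref{s5} treat deletion without and with loss. Section~\ref{s6} verifies the lower bounds in the error model of \cite{src}, and Section~\ref{s7} concludes.

\textit{Notations}: We write $[L]=\{1,\dots,L\}$. Vectors and matrices are boldfaced, $\B e_j$ is a unit coordinate vector, and $\B 1$ is the all-one vector. The lattice $\B M\Z^D$ is $\mathcal L(\B M)$, and $\lambda_{\mathcal L(\B M)}$ is its minimum distance. We put $\mathcal F(\B M)=\B M[0,1)^D$ and $\mathcal N(\B M)=\mathcal F(\B M)\cap\Z^D$. The norm $\|\cdot\|$ is arbitrary unless specified.

\section{Preliminaries}\label{s2}
Let $\B M_1,\dots,\B M_L$ be nonsingular $D\times D$ integer matrices with a least common right multiple (lcrm) $\B R$. Put $\Lambda_i=\mathcal L(\B M_i)$ and $\Lambda=\bigcap_i\Lambda_i=\mathcal L(\B R)$.

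1) \textit{Index}: We call $\B M_1$ the reference modulus. The index is
\[
K=|\det\B R|/|\det\B M_1|,
\]
the order of the group $G=\Lambda_1/\Lambda$. We assume $K\ge2$.

2) \textit{Complete subsets}: A set $S\subseteq[L]$ is complete if $\bigcap_{i\in S}\Lambda_i=\Lambda$, that is, if its moduli still have the lcrm $\B R$.

3) \textit{Tolerance}: A tuple on $S$ is a family $v=(\B v_i)_{i\in S}$ with $\B v_i\in\Lambda_i$. It is constant if all its entries agree. Its radius is
\[
\rad_S(v)=\min_{\B x\in\mathbb R^D}\max_{i\in S}\|\B v_i-\B x\|,
\]
so any two entries are within $2\rad_S(v)$ of each other. The tolerance of $S$ is
\[
\tau^*(S)=\tfrac12\min\{\rad_S(v): v\text{ is a nonconstant tuple on }S\}.
\]
We write $\tau^*=\tau^*([L])$ and $\delta=2\tau^*$. A modulus is \emph{indispensable} if every complete $S$ omitting it has $\tau^*(S)<\tau^*$.

4) \textit{Ratio}: With $\lambda=\min_i\lambda_{\Lambda_i}$, the ratio is
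\[
Q=\lambda/(4\tau^*)=\lambda/(2\delta).
\]
A tuple consisting of one shortest vector and zeros has radius $\lambda/2$, so $Q\ge1$.

5) \textit{Distances on $G$}: For $g\in G$, let $|g|_i$ be the distance from any representative of $g$ to $\Lambda_i$, and let $|g|_S=\max_{i\in S}|g|_i$. These functions are even and subadditive.

6) \textit{Three elementary facts}:
\begin{itemize}
\item[(F1)] If $1\in S$, $v$ is nonconstant on $S$, and $\|\B v_i-\B v_1\|<\lambda$ for all $i\in S$, then $\B v_1\notin\Lambda$. Otherwise each $\B v_i-\B v_1$ would lie in $\Lambda_i$ and hence vanish.
\item[(F2)] If $S$ is complete, a tuple on $S$ with an entry outside $\Lambda$ is nonconstant.
\item[(F3)] Every nonzero $g\in G$ has $|g|_{[L]}\ge\delta$. To see this, apply (F2) to the points of the $\Lambda_i$ nearest to a representative of $g$.
\end{itemize}

\section{Previous Results and the Tolerance}\label{s3}
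In the model of \cite{src}, $\B m=\B M_i\B n_i+\B r_i$ with $\B r_i\in\mathcal N(\B M_i)$. One observes $\tilde{\B r}_i=\B r_i+\triangle\B r_i\in\mathcal N(\B M_i)$, where $\|\triangle\B r_i\|\le\tau$. For real vectors, the remainders lie in $\mathcal F(\B M_i)$ instead.

\begin{proposition}[\cite{src}, Theorem 1 and Corollary 1]\label{p1}
Let
\[
\tau_0=\tfrac14\max_i\min_{j\ne i}\lambda_{\mathcal L(\mathrm{gcld}(\B M_i,\B M_j))},
\]
and number the moduli so that $i=1$ attains the maximum. If $\tau<\tau_0$ and
\begin{equation}\label{range}
\B M_1\B n_1\in\mathcal N(\B R),
\end{equation}
then all $\B M_i\B n_i$ are determined by the erroneous remainders, and $\B m$ is determined to within $\tau$. A modulus that left-divides another can be deleted without changing the lcrm or decreasing $\tau_0$.
\end{proposition}

\textit{Remark}: For $\tau_0$, the deletion rule is easily strengthened. Keep $\B M_1$, and keep a further modulus only if it shrinks the intersection of the lattices kept so far. Each such step at least doubles the index in $\Lambda_1$. Hence $1+\log_2K$ moduli retain (\ref{range}) and the bound $\tau_0$.

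The next lemma explains why we work with $\tau^*$. It is a routine MD version of the scalar criteria in \cite{hxiao,gxexact}.

\begin{lemma}\label{l1}
(a) Suppose that the real vectors $\B m+\triangle\B r_i$ are observed modulo $\Lambda_i$. They are determined up to a common shift in $\Lambda$, for all $\B m$ and all errors of norm at most $\tau$, if and only if $\tau<\tau^*$.

(b) In the model of \cite{src}, $\tau<\tau^*$ suffices to determine all $\B M_i\B n_i$ on the range (\ref{range}), for any reference modulus. Moreover, $\tau^*\ge\tau_0$, with equality if $L=2$.

(c) Let $v$ be a nonconstant tuple with $\|\B v_i-\B x\|\le2\tau$ for all $i$. Suppose that some point $\B o$ satisfies
\begin{equation}\label{inside}
\B o,\ \B o+\B x-\B v_i\in\mathcal F(\B M_i)\quad\text{for all }i.
\end{equation}
Then, in the model of \cite{src} with error bound $\tau$, no algorithm determines the $\B M_i\B n_i$ for all real vectors in the range (\ref{range}).
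\end{lemma}
\begin{IEEEproof}
Two explanations of one observation differ by the tuple $\B v_i=\B m-\B m'+\triangle\B r_i-\triangle\B r_i'$, whose radius is at most $2\tau$. If $\tau<\tau^*$, this tuple is constant, with value in $\Lambda$. Conversely, let $v$ be nonconstant with $\|\B v_i-\B x\|\le2\tau$. Then $\B m=\B x$, $\B m'=\B0$, and $\triangle\B r_i=-\triangle\B r_i'=(\B v_i-\B x)/2$ give the same observation. This proves (a).

In (b), the same tuple equals $\B M_i(\B n_i-\B n_i')$. Its constant value is a point of $\Lambda$ and a difference of two points of $\mathcal N(\B R)$, so it is zero. The comparison with $\tau_0$ follows from $\mathcal L(\mathrm{gcld}(\B M_i,\B M_j))=\Lambda_i+\Lambda_j$.

In (c), the vectors $\B o$ and $\B o+\B x$ have the two remainders in (\ref{inside}). Their midpoint is an admissible erroneous remainder for both. Translate each vector into the range by an element of $\Lambda$. The two families $\B M_i\B n_i$ then differ by $v$ plus a constant tuple, so they are not equal.
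\end{IEEEproof}

\begin{example}
Take $\bigl(\begin{smallmatrix}7&0\\a&7\end{smallmatrix}\bigr)$ for $a=0,1,3$, with the Euclidean norm. Any two of these moduli have the lcrm $\mathrm{diag}(49,7)$ and tolerance $1/4$. For every $z\not\equiv0\pmod7$, the shortest cyclic interval containing $0,z,3z$ modulo $7$ has length $3$. Hence the three together have tolerance $3/4$. Each modulus is redundant for the lcrm and for $\tau_0$, but all three are indispensable. \hfill$\blacksquare$
\end{example}

\section{Deleting Moduli Without Loss}\label{s4}
All subsets constructed in our upper bounds contain the reference modulus and are complete. They therefore retain the range (\ref{range}). These bounds remain valid if $K$ is replaced by any upper bound on the index.

\subsection{An upper bound for general moduli}
We first find a few moduli that control all the others up to a factor $t$.

\begin{lemma}\label{l2}
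For every $\epsilon>0$, there is a set $S\ni1$ such that all $g\in G$ satisfy
\begin{equation}\label{control}
|g|_S<\epsilon\ \Longrightarrow\ |g|_{[L]}<t\epsilon,
\end{equation}
with either of the following choices of parameters.

(a) For any norm and any integer $h\ge1$: $t=2h$ and $|S|\le1+hK^{1/h}$.

(b) For the $\ell_p$ norm with $1\le p\le2$, and $k_0=\lceil2\log_2K\rceil$: $t=(16k_0)^{1/p}$ and $|S|\le k_0$.
\end{lemma}
\begin{IEEEproof}
Start with $S=\{1\}$. While some $g$ violates (\ref{control}), add to $S$ an index $i$ with $|g|_i\ge t\epsilon$. This index is new, so the process stops, say after $k$ steps. It yields $g_1,\dots,g_k$ and $i_1,\dots,i_k$ with
\begin{equation}\label{chain}
|g_a|_{i_a}\ge t\epsilon,\qquad |g_b|_{i_a}<\epsilon\quad(b>a).
\end{equation}

(a) We may assume $k\ge h$. Suppose that two different $h$-element subsets of $[k]$ give the same sum of $g_a$'s. Let $a$ be the least element of their symmetric difference. Then $g_a$ is a signed sum of fewer than $2h$ elements $g_b$ with $b>a$, contrary to (\ref{chain}). Hence $(k/h)^h\le\binom kh\le K$.

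(b) Suppose that $k\ge k_0$. Let $\xi_1,\dots,\xi_{k_0}$ be independent uniform bits, and let $X=\sum_b\xi_bg_b\in G$. Fix $a\le k_0$. For $a<b\le k_0$, choose $\B d_b\equiv g_b\pmod{\Lambda_{i_a}}$ with $\|\B d_b\|<\epsilon$. From $X$ and $\xi_1,\dots,\xi_{a-1}$, we can compute
\[
\xi_ag_a+\B z\pmod{\Lambda_{i_a}},\qquad \B z=\sum_{b>a}(\xi_b-\tfrac12)\B d_b .
\]
This determines $\xi_a$ whenever $\|\B z\|<t\epsilon/2$.

For independent random signs and real $c_b$, we have $\mathbb E|\sum\pm c_b|^p\le(\sum c_b^2)^{p/2}\le\sum|c_b|^p$. Summing over coordinates gives $\mathbb E\|\B z\|^p\le k_0(\epsilon/2)^p$. By Markov's inequality, $\xi_a$ is recovered with error probability at most $k_0/t^p=1/16$. By Fano's inequality, its entropy given $X,\xi_1,\dots,\xi_{a-1}$ is less than half a bit. The chain rule gives $k_0<\log_2K+k_0/2$, a contradiction. Thus $|S|=k+1\le k_0$.
\end{IEEEproof}

\begin{theorem}\label{t1}
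Consider arbitrary moduli and an arbitrary norm. Let $s$ be a positive integer with $s2^{s+2}\le Q$. Then there is a complete set $S\ni1$ with
\[
\tau^*(S)=\tau^*\quad\text{and}\quad|S|\le(D+s+1)K^{1/s}.
\]
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{l2}(a) gives a set $S_0\ni1$ of size at most $1+sK^{1/s}$ such that
\begin{equation}\label{s0}
|g|_{S_0}<2\delta\ \Longrightarrow\ |g|_{[L]}<4s\delta .
\end{equation}
Let $T$ be the group of tuples on $[L]$ modulo constant tuples. The map $v\mapsto(\B v_i-\B v_1)_i$ identifies $T$ with a lattice. On its real span, $N(v)=\max_i\|\B v_i-\B v_1\|$ is a norm and each $\rad_I$, $I\subseteq[L]$, is a seminorm. Consider the finite set
\[
A=\{v\in T:N(v)<4s\delta\}.
\]

\textit{Step 1: Choice of $S$.} For nonzero $v\in A$, the open balls of radius $\delta$ around the $\B v_i$ have no common point. By Helly's theorem, $\rad_I(v)\ge\delta$ for some $I$ with $|I|\le D+1$. Choose an inclusion-minimal family $I_1,\dots,I_k$ of sets of size at most $D+1$ such that every nonzero $v\in A$ has $\rad_{I_j}(v)\ge\delta$ for some $j$. Put $S=S_0\cup I_1\cup\dots\cup I_k$.

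No tuple on $S$ with $\B v_1\notin\Lambda$ has radius less than $\delta$. Indeed, such a tuple has $\|\B v_i-\B v_1\|<2\delta$ on $S$. By (\ref{s0}), it extends to a nonzero element of $A$, and this contradicts the choice of the $I_j$.

Applied to constant tuples, this shows that $S$ is complete. Together with (F1), it gives $\tau^*(S)\ge\tau^*$. For the reverse inequality, take a nonconstant tuple on $[L]$ of radius $\delta$. Since $Q>1$, (F1) and (F2) show that its restriction to $S$ is nonconstant.

\textit{Step 2: Witnesses with distinct parities.} Write $f_j=\rad_{I_j}$ and start with thresholds $\rho_j=\delta$. For $j=1,\dots,k$ in turn, choose $u_j$ minimizing $f_j$ over
\[
\{v\in A\setminus\{0\}:f_l(v)<\rho_l\text{ for all }l\ne j\},
\]
and replace $\rho_j$ by $f_j(u_j)$. Each replacement preserves the property
\begin{equation}\label{cover}
\text{no nonzero $v\in A$ has $f_l(v)<\rho_l$ for all $l$},
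\end{equation}
and this property shows that thresholds never decrease. The displayed set is therefore nonempty, by minimality of the family. At the end,
\[
f_j(u_j)=\rho_j,\qquad f_l(u_j)<\rho_l\quad(l\ne j).
\]

Put $u_0=0$. Suppose that $u_j\equiv u_l\pmod{2T}$ with $0\le l<j\le k$. Then $(u_j+u_l)/2$ lies in $A$. It is nonzero because $f_j(u_l)<f_j(u_j)$, and it is strictly below every threshold by convexity. This contradicts (\ref{cover}). Hence $u_0,\dots,u_k$ are distinct modulo $2T$.

\textit{Step 3: Counting binary expansions.} Consider the $(k+1)^s$ sums
\[
u_{j_0}+2u_{j_1}+\dots+2^{s-1}u_{j_{s-1}} .
\]
They are distinct in $T$, as one sees by reducing modulo $2T$ at the first differing digit. The difference $v$ of any two satisfies
\[
N(v)<2\cdot2^s\cdot4s\delta\le2\delta Q=\lambda .
\]
By (F1), the first entries of the sums are distinct in $G$. Thus $(k+1)^s\le K$, and
\[
|S|\le1+sK^{1/s}+(D+1)(K^{1/s}-1),
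\]
which is at most the stated bound.
\end{IEEEproof}

\textit{Remark}: The largest admissible $s$ is $\log_2Q-\log_2\log_2Q-O(1)$. If $Q\ge K^c$ for a fixed $c>0$ and $K$ is large, then $O_c(D+\log K)$ moduli retain the whole tolerance, however large $L$ is.

\subsection{Matching constructions}
We next convert point sets in $\Z^n$ into $2\times2$ moduli. For finite $P\subset\Z^n$, define the width in direction $\B y$ and the lattice width by
\[
w(P,\B y)=\max_{\B c,\B c'\in P}\langle\B c-\B c',\B y\rangle,\quad
w(P)=\min_{\B y\in\Z^n\setminus\{\B0\}}w(P,\B y).
\]

\begin{lemma}\label{l3}
Let $P\subset\Z^n$ contain $\B0,\B e_1,\dots,\B e_n$, with $\|\B c\|_1\le H$ for all $\B c\in P$. For an integer $q\ge8H^2$, put $K=q^n$ and
\[
\B M_{\B c}=\begin{pmatrix}K&0\\a(\B c)&K\end{pmatrix},\quad a(\B c)=\sum_{j=1}^nc_jq^{j-1}\quad(\B c\in P).
\]
For any $\ell_p$ norm, these moduli have index $K$ and $\lambda=K$, and
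\begin{equation}\label{wlow}
4\tau^*\ge q^{n-1}\bigl(w(P)-\tfrac12\bigr).
\end{equation}
Moreover, if $S\subseteq P$ is complete and $\B y\in\Z^n$ has $0<\|\B y\|_\infty\le H$, then
\begin{equation}\label{wup}
4\tau^*(S)\le q^{n-1}\bigl(w(S,\B y)+\tfrac12\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Lambda_{\B c}=\{(Kz,\eta):z\in\Z,\ \eta\equiv za(\B c)\bmod K\}$, whose minimum distance is $K$. The points $\B0$ and $\B e_1$ give $\Lambda=K^2\Z\times K\Z$, so the index is $K$.

Both inequalities use the invertible substitution
\begin{equation}\label{sub}
y_j=q\theta_j-\theta_{j+1}\quad(1\le j\le n),\qquad\theta_{n+1}=0 .
\end{equation}
If $\|\boldsymbol\theta\|_\infty\le2H/q$, it gives
\begin{equation}\label{close}
|q\langle\B c,\boldsymbol\theta\rangle-\langle\B c,\B y\rangle|\le2H^2/q\le\tfrac14\quad(\B c\in P).
\end{equation}

For (\ref{wlow}), it suffices to consider a nonconstant tuple with $2\rad_P(v)<q^{n-1}w(P)$. Since $w(P)\le2H$, its entries differ by less than $2HK/q<K$. They are therefore of the form $(Kz,\eta_{\B c})$ with a common $z$. After subtracting a constant tuple, we may assume $\eta_{\B0}=0$.

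Put $\theta_j=\eta_{\B e_j}/K$. Then $|\theta_j|<2H/q$ and $\theta_j\equiv zq^{j-1}/K\pmod1$, so the vector $\B y$ in (\ref{sub}) is integral. The number $\eta_{\B c}/K-\langle\B c,\boldsymbol\theta\rangle$ is an integer of absolute value at most $(2H+2H^2)/q<1$. Hence $\eta_{\B c}=K\langle\B c,\boldsymbol\theta\rangle$. Since $v$ is nonconstant, $\boldsymbol\theta$ and $\B y$ are nonzero. By (\ref{close}), two of the $\eta_{\B c}$ differ by at least $q^{n-1}(w(P)-\frac12)$, which proves (\ref{wlow}).

For (\ref{wup}), solve (\ref{sub}) for $\boldsymbol\theta$. Then $0<\|\boldsymbol\theta\|_\infty\le H/(q-1)\le2H/q$. The number $z=K\theta_1$ is an integer, and $\theta_j\equiv zq^{j-1}/K\pmod1$. In particular, $K\nmid z$. The vectors $(Kz,K\langle\B c,\boldsymbol\theta\rangle)$, $\B c\in S$, thus form a tuple with entries outside $\Lambda$. They lie on a vertical line, so (\ref{close}) and (F2) give (\ref{wup}).
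\end{IEEEproof}

\begin{theorem}\label{t2}
Let $n\ge4$ and $q$ be integers. In each case below, there is a set of moduli of equal determinant, $2^n$ of which are indispensable.

(a) For any $\ell_p$ norm and $q\ge72n^2$: $D=2$, $K=q^n$, and $q/(3n)\le Q\le q$.

(b) For the $\ell_\infty$ norm and $q\ge4$: $D=2n+1$, $K=2q^n$, and $q/2\le Q\le q$.
\end{theorem}
\begin{IEEEproof}
Put $\alpha=n-2\ge n/2$, and define $\B W$ by
\[
\B W\B y=(2y_1+y_n,\dots,2y_{n-1}+y_n,\,y_n).
\]
The lattice $\Gamma=\B W\Z^n$ consists of the integer vectors whose entries all have the same parity. Throughout, $\boldsymbol\sigma$ ranges over $\{\pm1\}^n$.

(a) Let $P$ consist of $\B0$, the $\B e_j$, the $\pm\alpha\B W^T\B e_j$, and the $\B W^T\boldsymbol\sigma$. Lemma~\ref{l3} applies with $H=3n$. For nonzero $\B x=\B W\B y\in\Gamma$,
\[
w(P,\B y)\ge2\max\{\|\B x\|_1,\alpha\|\B x\|_\infty\}\ge2n,
\]
where the first term handles odd entries and the second handles even ones.

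Now take $\B y=\B W^{-1}\boldsymbol\sigma\in\{0,\pm1\}^n$. The point $\B c=\B W^T\boldsymbol\sigma$ gives $\langle\B c,\B y\rangle=n$, and every other point of $P$ gives a value in $[-n,n-2]$. By Lemma~\ref{l3},
\[
2n-\tfrac12\le4\tau^*/q^{n-1}\le2n+\tfrac12 ,
\]
which gives the bounds on $Q$. A complete $S$ omitting $\B W^T\boldsymbol\sigma$ has $4\tau^*(S)/q^{n-1}\le2n-\frac32$. So these $2^n$ moduli are indispensable.

(b) For $\B u\in\Z^{n+1}$, let
\[
\B J\B u=(\alpha u_1,\dots,\alpha u_n,\ u_1+\dots+u_n+\alpha u_{n+1}).
\]
Note that $\|\B J\B u\|_\infty\ge\alpha$ if $\B u\ne\B0$. Let $\B A$ range over the following maps from $\Z^n$ to $\Z^{n+1}$:
\begin{itemize}
\item the zero map;
\item the maps $\B x\mapsto(\B0,\pm x_j)$;
\item the maps $\B A_{\boldsymbol\sigma}:\B x\mapsto(\sigma_1x_1,\dots,\sigma_nx_n,0)$.
\end{itemize}
Take the moduli
\[
\B M_{\B A}=\begin{pmatrix}2q\alpha\B W&\B0\\ \B J\B A\B W&2q\B J\end{pmatrix}.
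\]
The lattice $\Lambda_{\B A}$ consists of the vectors $(2q\alpha\B x,\B J\B u)$ with $\B x\in\Gamma$ and $\B u\equiv\B A\B x\pmod{2q}$. Hence $\lambda=2q\alpha$. The intersection $\Lambda$ is given by $\B x\equiv\B0$ and $\B u\equiv\B0\pmod{2q}$, so $K=[\Gamma:2q\Z^n]=2q^n$.

In the $\ell_\infty$ norm, the radius of a tuple is half its diameter. Suppose that a tuple has diameter less than $2n\le4\alpha$. Its entries share the same $\B x$, and we may normalize $\B u_{\B0}=\B0$. The first $n$ coordinates of each $\B u_{\B A}$ then have absolute value at most $3$.

Since $2q\ge8$, the maps $(\B0,\pm x_j)$ give $\B u_{\B A}=(\B0,\pm\bar x_j)$, where $\bar x_j\equiv x_j\pmod{2q}$ and $|\bar x_j|\le3$. Comparing the two signs gives $|\bar x_j|\le1$. By parity, $\bar{\B x}=\B0$ or $\bar{\B x}\in\{\pm1\}^n$.

For $\B A=\B A_{\boldsymbol\sigma}$, the first $n$ coordinates of $\B u_{\B A}$ must be $\sigma_j\bar x_j$. The last is a multiple of $2q$ of absolute value less than $3n/\alpha\le6$, so it vanishes. Thus $\B u_{\B A}=\B A\bar{\B x}$ for every $\B A$. If $\bar{\B x}\ne\B0$, the entries for $\boldsymbol\sigma=\pm\bar{\B x}$ are at distance $2n$, a contradiction. So the tuple is constant, and $4\tau^*\ge2n$.

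Finally, consider the tuple $(2q\alpha\boldsymbol\sigma,\B J\B A\boldsymbol\sigma)_{\B A}$, whose entries lie outside $\Lambda$. The first $n$ coordinates of $\B J\B A\boldsymbol\sigma$ lie in $[-\alpha,\alpha]$. The last equals $n$ for $\B A=\B A_{\boldsymbol\sigma}$ and lies in $[-n,n-2]$ otherwise. Hence $4\tau^*=2n$ and $Q=q\alpha/n$. A complete $S$ omitting $\B A_{\boldsymbol\sigma}$ has $4\tau^*(S)\le2n-2$.
\end{IEEEproof}

Let $E(D,K,Q)$ be the least number with the following property: every set of $D\times D$ moduli with index at most $K$ and ratio at least $Q$ has a complete subset of at most that size and of no smaller tolerance.

\begin{corollary}\label{c1}
Let $K,Q\to\infty$ with $\log Q=o(\log K/\log\log K)$. Then
\[
E(D,K,Q)=K^{(1+o(1))/\log_2Q}
\]
in each of the following cases:

(a) $D\ge2$ is fixed, the norm is $\ell_p$, and $\log Q/\log\log K\to\infty$;

(b) $D=\lceil\log_2K\rceil$ and the norm is $\ell_\infty$.
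\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{t1} with $s\sim\log_2Q$. The factor $D+s+1$ is negligible, because its logarithm is $O(\log\log K)=o(\log K/\log Q)$.

For the lower bound in (a), apply Theorem~\ref{t2}(a) with $q=\lceil3Q\log_2K\rceil$ and $n=\lfloor\log K/\log q\rfloor$. In (b), apply Theorem~\ref{t2}(b) with $q=\lceil2Q\rceil$ and $n=\lfloor\log(K/2)/\log q\rfloor$. For large $K$, the hypotheses hold, the index is at most $K$, the ratio is at least $Q$, and $n\sim\log K/\log Q$.

To reach dimension $D$, append the diagonal block $\lambda\B I$ to every modulus. This changes neither the index, nor $\lambda$, nor any tolerance below $\lambda/4$.
\end{IEEEproof}

\textit{Remark}: For fixed $q$, Theorem~\ref{t2}(b) has a number of indispensable moduli that is a fixed positive power of $K$. This contrasts with the $1+\log_2K$ moduli that suffice for $\tau_0$.

\section{Deleting Moduli With a Loss of Tolerance}\label{s5}
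Deleting one modulus in Theorem~\ref{t2} need not cost much tolerance. We now ask how much must be lost in order to reach a small budget.

\begin{theorem}\label{t3}
For arbitrary moduli, there is a complete set $S\ni1$ as follows.

(a) For any norm and any integer $h\ge1$: $|S|\le1+hK^{1/h}$ and $\tau^*(S)\ge\tau^*/(4h)$.

(b) For the $\ell_p$ norm with $1\le p\le2$: $|S|\le k_0=\lceil2\log_2K\rceil$ and $\tau^*(S)\ge\frac12(16k_0)^{-1/p}\tau^*$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{l2} with $\epsilon=\delta/t$. By (F3), every nonzero $g\in G$ has $|g|_S\ge\delta/t$, so $S$ is complete. Let $v$ be a nonconstant tuple on $S$. By (F1), either $2\rad_S(v)\ge\lambda\ge2\delta$, or $\B v_1\notin\Lambda$. In the second case, $2\rad_S(v)\ge|\B v_1|_S\ge\delta/t$. Hence $\tau^*(S)\ge\tau^*/(2t)$.
\end{IEEEproof}

In the next construction, the deletion of any single modulus already causes a loss of this order.

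\begin{theorem}\label{t4}
Let $L\ge3$ and $t\ge1$ be integers, and let $K\ge2^t\binom{L+t}{t}$ be prime. There are $L$ moduli of equal determinant and index $K$, in dimension $L^2-L+1$, with the following property. For every $\ell_p$ norm with $p<\infty$,
\[
\tau^*\ge\tfrac14(t/2)^{1/p},
\]
whereas every complete proper subset $S$ has $\tau^*(S)\le\frac12$.
\end{theorem}
\begin{IEEEproof}
At most $2^t\binom{L+t}t$ vectors $\B u\in\Z^L$ have $\|\B u\|_1\le t$. Each nonzero one is nonzero modulo $K$. It therefore satisfies $\langle\B u,\B g\rangle\equiv0\pmod K$ with probability $1/K$ for uniform $\B g\in\{0,\dots,K-1\}^L$. By the union bound, we can fix $\B g$ such that
\begin{equation}\label{rel}
\B u\ne\B0,\ \langle\B u,\B g\rangle\equiv0\!\!\pmod K\ \Longrightarrow\ \|\B u\|_1>t .
\end{equation}
In particular, every $g_j$ is nonzero.

Consider vectors $(tz,\B y_1,\dots,\B y_L)$, where $z\in\Z$ and the block $\B y_l$ is an integer vector indexed by $[L]\setminus\{l\}$. Define $\Lambda_i$ by the $L$ congruences
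\[
\sum_{j\ne l}y_l(j)g_j\equiv\begin{cases}z,&l=i,\\0,&l\ne i\end{cases}\pmod K .
\]
Each $\Lambda_i$ has determinant $tK^L$. The intersection $\Lambda$ is the sublattice on which $K\mid z$, so the index is $K$.

Integer vectors satisfy $\|\B u\|_p^p\ge\|\B u\|_1$. It thus suffices to show that every nonconstant tuple has two entries at $\ell_1$ distance at least $t/2$. This is clear if the values of $z$ differ. If they agree and $K\mid z$, apply (\ref{rel}) to a nonzero block of a difference of two entries.

Suppose that they agree and $K\nmid z$. For each $i$, take block $i$ of $\B v_i-\B v_{i'}$ for some $i'\ne i$, and insert a zero in position $i$. This gives $\B u_i\in\Z^L$ with $\langle\B u_i,\B g\rangle\equiv z$ and $u_i(i)=0$. Since $\B u_1\ne\B0$, there is an $i$ with $u_1(i)\ne0$. Then (\ref{rel}) applies to $\B u_1-\B u_i$. So $\B u_1$ or $\B u_i$ has $\ell_1$ norm greater than $t/2$, as required.

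Now let $S$ omit $j$. For $i\in S$, let $\B v_i$ have $z=g_j$, a one in position $j$ of block $i$, and zeros elsewhere. Then $\B v_i\in\Lambda_i\setminus\Lambda$, and every $\B v_i$ is at distance one from $(tg_j,\B0)$. By (F2), $\tau^*(S)\le\frac12$.
\end{IEEEproof}

For a budget $k$, the loss of a set of moduli is the least value of $\tau^*/\tau^*(S)$ over complete $S$ with $|S|\le k$. Let $\Phi_p(K,k)$ be the supremum of the loss for the $\ell_p$ norm, over all dimensions and all sets of moduli of index at most $K$. Let $\Phi(K,k)$ be the same supremum taken also over all norms.

\begin{corollary}\label{c2}
Let $4\log_2K\le k\le K^{1/8}$ and $b=\log_2(k/\log_2K)$. With absolute constants $c,C>0$,
\begin{gather*}
c\,\frac{\log K}{b}\le\Phi_1(K,k)\le\Phi(K,k)\le C\,\frac{\log K}{b},\\
c\Bigl(\frac{\log K}{b}\Bigr)^{1/p}\le\Phi_p(K,k)\le C(\log K)^{1/p}\quad(1\le p\le2).
\end{gather*}
In particular, $\Phi_2(K,k)=\Theta(\sqrt{\log K})$ if also $k=O(\log K)$.
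\end{corollary}
\begin{IEEEproof}
Put $\kappa=\log_2K$, so that $2\le b\le\kappa/8$. With $h=\lceil\kappa/(b-1)\rceil$, we have $1+hK^{1/h}\le1+\lceil\kappa\rceil k/(2\kappa)\le k$. The upper bounds now follow from Theorem~\ref{t3}.

For the lower bounds, take $L=k+1$ and $t=\lfloor\kappa/(8b)\rfloor\ge1$. The function $(8ek/t)^t$ increases for $t\le8k$, so
\[
2^t\binom{L+t}t\le\Bigl(\frac{8ek}t\Bigr)^t\le(64eb\,2^b)^{\kappa/(8b)}\le K^{3/4}\le\frac K2 .
\]
Apply Theorem~\ref{t4} with a prime between $K/2$ and $K$.
\end{IEEEproof}

Theorem~\ref{t4} needs a large dimension. For the Euclidean norm, almost the same loss occurs in the plane.

\begin{theorem}\label{t5}
Let $n$ be sufficiently large, and let $q\ge32n^6$ be an integer. There is a set of $2\times2$ moduli of equal determinant and index $K=q^n$ such that, for any $\ell_p$ norm, every complete subset $S$ of size $k$ satisfies
\[
\tau^*(S)\le12\sqrt{\ln(4k)/n}\;\tau^* .
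\]
\end{theorem}
\begin{IEEEproof}
Choose a prime $\pi\in(n,2n]$, and let $r$ be the largest integer with $\pi^r\le2^{n-2}$. For an $r\times(n-r)$ matrix $\B B$ with entries in $\{0,\dots,\pi-1\}$, put
\[
\B W=\begin{pmatrix}\pi\B I&-\B B\\ \B0&\B I\end{pmatrix}.
\]
The lattice $\B W\Z^n$ has index $\pi^r$ in $\Z^n$. It is defined by $\B x'+\B B\B x''\equiv\B0\pmod\pi$, where $\B x=(\B x',\B x'')$.

For large $n$, the count used in Theorem~\ref{t4} shows that at most $2^{3n/4}<\pi^r$ integer vectors have $\|\B x\|_1\le n/8$. For uniformly random $\B B$, each nonzero one lies in $\B W\Z^n$ with probability at most $\pi^{-r}$. Fix $\B B$ such that none does.

Let $P$ consist of $\B0$, the $\B e_j$, and the $\B W^T\boldsymbol\sigma$ for $\boldsymbol\sigma\in\{\pm1\}^n$. Lemma~\ref{l3} applies with $H=2n^3$. Since $w(P,\B y)\ge2\|\B W\B y\|_1$, we have $w(P)\ge n/4$. The entries of $\B W^{-1}$ lie in $[0,1]$, so $\B W^{-T}\B c\in[-1,1]^n$ for every $\B c\in P$.

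Put $u=\sqrt{(n/2)\ln(4k)}$. By Hoeffding's inequality and the union bound, at least half of the vectors $\boldsymbol\xi\in\{0,1\}^n$ satisfy
\[
|\langle\B W^{-T}\B c,\boldsymbol\xi-\tfrac12\B1\rangle|\le u\quad\text{for all }\B c\in S .
\]
As $2^{n-1}>\pi^r$, two of them differ by a nonzero lattice vector $\B W\B y$. Then $\|\B y\|_\infty\le n$ and $w(S,\B y)\le4u$. Lemma~\ref{l3} gives
\[
\frac{\tau^*(S)}{\tau^*}\le\frac{\sqrt{8n\ln(4k)}+1/2}{n/4-1/2},
\]
which implies the claim for large $n$.
\end{IEEEproof}

\textit{Remark}: With $q=32n^6$, we have $n=\Theta(\log K/\log\log K)$. Keeping $(\log K)^{O(1)}$ of these planar moduli loses a factor $\Omega(\sqrt{\log K}/\log\log K)$. Keeping any fixed fraction of the tolerance requires $K^{\Omega(1/\log\log K)}$ of them.

\section{The Lower Bounds When Errors Do Not Wrap}\label{s6}
The model of \cite{src} requires each erroneous remainder to stay in its parallelepiped. A decoder might exploit this restriction to exceed $\tau^*$. We check that it cannot do so on the tuples used to bound $\tau^*(S)$ above, by giving a point $\B o$ for Lemma~\ref{l1}(c) in each case.

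\textit{Theorems~\ref{t2}(a) and~\ref{t5}}: Every $\mathcal F(\B M_{\B c})$ contains $\{0\}\times[0,K)$. The entries of the tuple in (\ref{wup}) differ from its center vertically by at most $K/4$. Take $\B o=(0,K/2)$.

\textit{Theorem~\ref{t2}(b)}: Take the center $(2q\alpha\boldsymbol\sigma,-\B e_{n+1})$ and $\B o=(\B0,q\B J\B1)$. Then (\ref{inside}) holds because the entries of $q\B1-\B A\boldsymbol\sigma-\B e_{n+1}/\alpha$ lie in $[0,2q)$.

\textit{Theorem~\ref{t4}}: Multiply the homogeneous congruence on block $l$ by a unit so that its coefficient vector $\B g'\in\{1,\dots,K-1\}^{L-1}$ starts with $1$. The dual of its solution lattice has a basis consisting of $\B g'/K$ and the vectors $\B g'/K-\B e_a$, where $a$ runs over all positions except the first. So the solution lattice has a basis $\B B_l$ whose inverse has entries in $(-1,1)$. Choose $\B M_i$ block lower triangular with diagonal blocks $t,\B B_1,\dots,\B B_L$. If $j$ is omitted, let block $l\ne j$ of $\B o$ be $(\B B_l\B1+\B e_j)/2$, and let its other coordinates be zero. Both points $(\B B_l\B1\pm\B e_j)/2$ lie in $\mathcal F(\B B_l)$, which gives (\ref{inside}).

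By Lemma~\ref{l1}(b), each full set of moduli can be decoded for all $\tau<\tau^*$ in this model. By Lemma~\ref{l1}(c), no algorithm decodes the subsets at the stated upper bounds on $\tau^*(S)$. All points involved are rational. Multiplying the moduli by a common integer gives the same conclusion for integer vectors and integer errors, without changing $K$ or $Q$.

\section{Conclusion}\label{s7}
We have bounded how far the deletion of redundant moduli in the robust MD-CRT can be pushed. In the regimes of Corollary~\ref{c1}, retaining the range and the tolerance takes $K^{(1+o(1))/\log_2Q}$ moduli in the worst case. A budget of $\lceil4\log_2K\rceil$ moduli costs a factor of order $\sqrt{\log K}$ for the Euclidean norm and $\log K$ for general norms, in the worst case over all dimensions.

Our upper bounds are existence statements about $\tau^*$. They give no polynomial-time selection procedure, and they do not address any extra tolerance that particular bases may provide when errors cannot wrap. Two cases remain open: the exponent in Corollary~\ref{c1} when $D$ is fixed and $Q$ is at most polylogarithmic in $K$, and the order of the Euclidean loss for budgets much larger than $\log K$.

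\begin{thebibliography}{99}
\bibitem{wx} W. Wang and X.-G. Xia, ``A closed-form robust Chinese remainder theorem and its performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{multi} L. Xiao, X.-G. Xia, and W. Wang, ``Multi-stage robust Chinese remainder theorem,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{hxiao} H. Xiao, Y. Huang, Y. Ye, and G. Xiao, ``Robustness in Chinese remainder theorem,'' arXiv:1708.04089, 2017.
\bibitem{gxexact} G. Guo and X.-G. Xia, ``Exact dynamic range--robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors,'' arXiv:2609.22615, 2026.
\bibitem{yan} W. Yan \emph{et al.}, ``Moduli selection in robust Chinese remainder theorem: Closed-form solutions and layered design,'' arXiv:2511.22757, 2025.
\bibitem{md} L. Xiao, X.-G. Xia, and Y.-P. Wang, ``Exact and robust reconstructions of integer vectors based on multidimensional Chinese remainder theorem (MD-CRT),'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
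\bibitem{src} L. Xiao, H. Huo, and X.-G. Xia, ``Robust multidimentional Chinese remainder theorem for integer vector reconstruction,'' arXiv:2311.11804, 2023.
\bibitem{gxmulti} G. Guo and X.-G. Xia, ``Robust multidimensional Chinese remainder theorem (MD-CRT) with non-diagonal moduli and multi-stage framework,'' arXiv:2604.00995, 2026.
\bibitem{doi} J.-P. Doignon, ``Convexity in cristallographical lattices,'' \emph{J. Geom.}, vol. 3, 1973.
\bibitem{bell} D. E. Bell, ``A theorem concerning the integer lattice,'' \emph{Stud. Appl. Math.}, vol. 56, 1977.
\bibitem{scarf} H. E. Scarf, ``An observation on the structure of production sets with indivisibilities,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 74, 1977.
\bibitem{aw} G. Averkov and R. Weismantel, ``Transversal numbers over subsets of linear spaces,'' \emph{Adv. Geom.}, vol. 12, 2012.
\bibitem{cf} G. Codenotti and A. Freyer, ``Lattice reduced and complete convex bodies,'' \emph{J. London Math. Soc.}, 2024.
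\bibitem{blr} Y. F. Bilu, V. F. Lev, and I. Z. Ruzsa, ``Rectification principles in additive number theory,'' \emph{Discrete Comput. Geom.}, vol. 19, 1998.
\bibitem{barv} A. Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' \emph{Int. Math. Res. Not.}, 2014.
\bibitem{bg} J. Brakensiek and V. Guruswami, ``Redundancy is all you need,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2025.
\end{thebibliography}

\end{document}
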